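# Limits of Divide-and-Conquer in Two-Sender Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sender unicast index coding (TSUIC) problem has three natural sub-problems, two on the private messages and one on the common messages. When the side-information between them is all-or-nothing, the optimal broadcast rate is known to be a function of their three rates. This paper asks how much must be known about the sub-problems when it is not. We give each sub-problem to a player, make the arcs between sub-problems public, and count the bits needed to estimate the zero-error optimal rate of an $N$-message problem within $N^{-3}$. Of the 36 interaction digraphs, 17 need only $O(\log N)$ bits, by a known formula. We prove that each of the other 19 needs $\Theta(N^2)$ bits in the worst case, even with randomness and at most eleven arcs between the sub-problems. For deterministic protocols eight arcs suffice, and in the three minimal cases only three arcs meet the common sub-problem. In one of these cases the three arcs lie on no cycle, and the single-sender rate is constant over the hard instances. The converse bounds cover nonlinear codes.

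## I. Introduction

In index coding [2], each receiver requests a message and already holds some of the others. The aim is to satisfy all requests with a short broadcast. When two senders share this task, each message is private to the first sender, private to the second, or common to both. The side-information digraph then falls into three sub-digraphs $D_1,D_2,D_3$. It is natural to try to analyze each on its own, record a few numbers, and combine them.

This paper asks *how long such a record must be*. One might expect a short record when few arcs join the sub-digraphs. We show that even then it may have to be as long as the sub-digraph itself, up to a constant factor.

### A. Prior works

Multi-sender index coding was introduced by Ong, Ho and Lim [3]. Thapa, Ong, Johnson and Li [1] proposed the division above and classified TSUIC problems by 36 *interaction digraphs*. For 17 of these, the optimal rate is the sum of the three single-sender rates. For the other 19 they treated *fully-participated* interactions, in which one sub-digraph has either all arcs to another or none. Arunachala, Aggarwal and Rajan [4] completed the fully-participated formulas. The partially-participated cases were left open in [1]. Optimal scalar linear codes are known for some special classes (see the account in [4]).

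For one sender, rates add across a one-way cut [5], and Arbabjolfaei and Kim [6] determined the capacity of generalized lexicographic products. Perles and Weinstein [7] showed that, for scalar linear codes over a fixed finite field, one side of a bounded separator is summarized by a table with boundedly many entries. We know of no earlier lower bound on the size of such summaries for the optimal broadcast rate.

Our constructions use several existing ideas. Coding problems that depend on the field characteristic appear in [8], [9], and they encode arithmetic in the manner of von Staudt. Mayhew, Newman and Whittle [10] glued matroids along a line to show that linear representability is not expressible in monadic second-order logic. Nonlinear codes need a separate argument, since they can mix characteristics. Indeed, Khazaei [11] shows that matroids of different characteristics remain almost entropic when identified along independent sets. We obtain a quantitative obstruction when the identified set is a three-point line. Its proof uses the copy method of Zhang and Yeung [12], and is related to the common-information argument of [13] and to Yashfe's Desargues-type theorem [14].

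### B. Our work and contributions

1. **A dichotomy for all 36 interaction digraphs (Theorem 1).** The worst-case communication needed to estimate the rate within $N^{-3}$ is either $O(\log N)$ or $\Theta(N^2)$. The lower bound holds for randomized protocols and at most eleven arcs between the sub-digraphs.
2. **Three arcs at the common sub-problem (Theorem 2).** For deterministic protocols and each minimal hard interaction digraph, the quadratic bound holds with three arcs between $D_3$ and the rest.
3. **An obstruction caused by the second sender (Theorem 3).** For one interaction digraph, the bounds hold across a one-way cut, even when the single-sender rates of all unions of the sub-digraphs are known.
4. **A lower bound for formulas (Corollary 1).** In the 19 hard cases, no polynomially Lipschitz formula in few parameters gives the rate, even if it minimizes over a shared parameter with a short description.

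## II. Problem Definitions and Graphical Representation

Let $D$ be a digraph on $N$ vertices. Each vertex is a receiver that requests its own $t$-bit message and knows the messages of its out-neighbors. The vertex set is partitioned into $V_1,V_2,V_3$, and sender $s\in\{1,2\}$ holds the messages of $V_s\cup V_3$. Let $D_i$ be the sub-digraph induced by $V_i$. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Definition 1 (Optimal broadcast rate).** In a two-sender index code, each sender broadcasts a fixed-length function of its messages, and every receiver decodes correctly for all message values. If $\ell_t$ is the least total length, then $\beta(D,G_o)=\lim_t\ell_t/t=\inf_t\ell_t/t$. As in [1], the sender-constraint graph $G_o$ records the senders' message setting. We write $\beta(D)$ for the rate when one sender holds all messages.

**Definition 2 (Skeleton).** A *cross arc* joins two different sets $V_i$. A *skeleton* consists of $V_1,V_2,V_3$ and a set of cross arcs. Its *interaction digraph* $H$ has vertices $1,2,3$, and has the arc $i\to j$ if some cross arc goes from $V_i$ to $V_j$.

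**Definition 3 (Protocol).** Fix a skeleton. Player $i$ receives $D_i$ and has unlimited computing power. In a *protocol*, the players write bits on a shared board until it determines $\beta(D,G_o)$ within $N^{-3}$. A randomized protocol may use public coins and must succeed with probability at least $2/3$ on every input. The *cost* is the worst-case number of bits written.

Writing down the three sub-digraphs costs at most $N^2$ bits.

## III. A Classification of the Interactions and the Main Results

Call $H$ *hard* if a directed cycle can be reached from vertex 3. The digraphs that are not hard form Cases I and II-A of [1]. Up to exchanging the senders, every hard digraph contains one of

$$H_a:\ 3\rightleftarrows1,\qquad H_b:\ 3\to1\to2\to3,\qquad H_c:\ 3\to1\rightleftarrows2 .$$

**Table I.** Worst-case cost of estimating the optimal rate.

| Cases of [1] | Digraphs | Fully participated | Arbitrary interactions |
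|---|---|---|---|
| I, II-A | 17 | $O(\log N)$, from [1] | $O(\log N)$, from [1] |
| II-B, II-C, II-D | 19 | $O(\log N)$, from [1], [4] | $\Theta(N^2)$, Theorem 1 |

**Theorem 1.** Let $H$ be an interaction digraph.

(i) If $H$ is not hard, every skeleton with interaction digraph $H$ has a deterministic protocol of cost $O(\log N)$.

(ii) If $H$ is hard, then for all large $N$ there is a skeleton with interaction digraph $H$ and at most eleven cross arcs on which every randomized protocol costs $\Omega(N^2)$.

**Theorem 2.** If $H$ is hard, then for all large $N$ there is a skeleton with interaction digraph $H$ and at most eight cross arcs on which deterministic protocols cost $\Omega(N^2)$ and randomized protocols cost $\Omega(N)$. If $H\in\{H_a,H_b,H_c\}$, exactly three cross arcs meet $V_3$.

**Theorem 3.** For $H=H_c$, the lower bounds of Theorems 1 and 2 hold on families of inputs over which $\beta(D[U])$ is constant for each union $U$ of the sets $V_i$.

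**Corollary 1.** Fix a constant $C$ and a hard $H$. On the skeleton constructed for Theorem 1(ii), suppose that $\beta(D,G_o)$ is always within $N^{-4}$ of

$$\min_{\xi\in\Xi}F_\xi\big(\psi_1(D_1,\xi),\psi_2(D_2,\xi),\psi_3(D_3,\xi)\big).$$

Here $\Xi$ is finite, the $\psi_i$ are arbitrary maps into $[0,N^C]^d$, and each $F_\xi$ is $N^C$-Lipschitz in the maximum norm. Then $\log|\Xi|+d\log N=\Omega(N^2)$.

The formulas of [1], [4] have $|\Xi|=d=1$. The results are proved in Section VI.

## IV. Gadgets and Their Embedding in TSUIC

### A. Problems with repeated requests

A *groupcast problem* $P$ has $M$ messages, partitioned into $P_1,P_2,P_3$ as before, and a list of $N$ receivers. The receiver $(v\mid B)$ requests $v$ and knows the set $B\not\ni v$. Each message $v$ is requested $\nu_v\ge1$ times. A *line* is a triple of messages with three receivers, each requesting one member and knowing the other two.

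We turn $P$ into a TSUIC problem $D(P)$ whose vertices are the receivers. The vertex $(v\mid B)$ lies in $V_i$ if $v\in P_i$. It has an arc to every other receiver whose request lies in $B\cup\{v\}$. Reductions from groupcast to unicast go back to [15].

A *linear solution* with *free set* $F$ assigns to each message a linear map $\phi_v:(\mathbb F^m)^F\to\mathbb F^m$ over a prime field $\mathbb F$. Free messages get the coordinate projections, and $\phi_v$ must be a function of $(\phi_b)_{b\in B}$ for each receiver $(v\mid B)$. The solution is *local* if, for each $v$, some sender holds $v$ and all free messages on which $\phi_v$ depends.

**Lemma 1.** A local linear solution gives $\beta(D(P),G_o)\le M-|F|$.

*Proof.* Take the messages of $D(P)$ in $\mathbb F^m$, and let $X_v$ be the sum of those belonging to the receivers that request $v$. For each $v\notin F$, a sender broadcasts $X_v-\phi_v(X_F)$. The vertex $(v\mid B)$ knows $X_b$, and hence $\phi_b(X_F)$, for $b\in B$. It computes $\phi_v(X_F)$, then $X_v$, then its own message. Repeating the code and converting to binary costs $o(t)$ extra bits. ∎

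A *realization* assigns to each message a random variable with at most $2^t$ values, so that $v$ is a function of $B$ for each receiver $(v\mid B)$. We use one symbol for a message and its variable. We write $h$ and $I$ for entropy and mutual information divided by $t$, so $h(v)\le1$.

A realization is *admissible* if $v$ is a function of $P_3$ whenever some receiver $(v\mid B)$ has $v\in P_1$ and $B\subseteq P_2$.

**Lemma 2.** We have $\beta(D(P),G_o)\ge M-\sup h(P)$, where $h(P)$ is the joint entropy and the supremum is over admissible realizations for all $t$. The same bound holds for $\beta(D(P))$ with the supremum over all realizations.

*Proof.* Take a code of length $\ell$ with $t$ large. Some set $K$ of at least $2^{Nt-\ell}$ message vectors produces the same broadcast. Group the coordinates by request, so that $K\subseteq\prod_v\Sigma_v$ with $|\Sigma_v|=2^{\nu_vt}$.

Consider a receiver $(v\mid B)$ and fix the values on $B$. One of the $\nu_v$ coordinates at $v$ is then determined by the others. So the list of values that occur at $v$ has size at most $2^{-t}|\Sigma_v|$.

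If $v\in P_1$ and $B\subseteq P_2$, the same bound holds with $P_3$ in place of $B$. Indeed, once the common messages are fixed, the two-sender set $K$ becomes a product $K_1\times K_2$. Fixing an element of $K_2$ fixes the values on $B$ without restricting $K_1$. Add these receivers $(v\mid P_3)$, and let $R\le2N$ be the total number of receivers.

Choose independent uniform subsets $\Sigma_v^*\subseteq\Sigma_v$ of size $q=\lfloor2^t/(2R)\rfloor$. Call a word of $K$ *good* if it lies in $\prod_v\Sigma_v^*$ and, for each receiver, no other value on its list lies in $\Sigma_v^*$. Given the first condition, each receiver violates the second with probability at most $q2^{-t}\le1/(2R)$. Some choice therefore gives at least

$$\tfrac12|K|\prod_v\frac{q}{|\Sigma_v|}\ge2^{Mt-\ell-O(1)}$$

good words, where the $O(1)$ term does not depend on $t$. Good words that agree on $B$ agree at $v$. Hence their uniform distribution is an admissible realization. Let $t\to\infty$. For one sender, omit the added receivers. ∎

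### B. Pairs of gadgets

**Definition 4 (Gadget).** A *gadget* is a groupcast problem with distinguished *inputs* $x,y$, *outputs* $z_1,\dots,z_k$, and $\rho$ further messages. These $\rho$ messages and the inputs are its *generators*. The generators must determine all messages in every realization. There must also be a linear solution whose free set is the set of generators and whose outputs depend only on $x,y$.

Let $Q,Q'$ be gadgets with the same $k$ and $\rho$. Primes mark the messages of $Q'$. For realizations $L$ of $Q$ and $L'$ of $Q'$, with the same $t$ and on one probability space, put

$$\theta=h(x'\mid x)+h(y'\mid y)+\sum_{l=1}^kh(z_l\mid z_l'),\qquad \delta=2\rho+2+2\theta-h(L,L').$$

Call a set $G$ of $2\rho+2$ messages a *basis* if it determines $L$ and, together with $x',y'$, determines $L'$. The generators other than $x',y'$ form a basis. Every basis satisfies $h(L,L')\le h(G)+\theta$, so

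$$0\le\theta\le\delta,\qquad h(B)\ge|B|-\delta\quad\text{for every subset $B$ of a basis.}\tag{1}$$

**Definition 5 (Compatibility).** The pair is *compatible* if the two gadgets have linear solutions as in Definition 4, with the same $\mathbb F$ and $m$, in which each $z_l$ and $z_l'$ are the same function of the respective inputs. The pair is *$\varepsilon$-incompatible* if $\delta\ge\varepsilon$ for all $L,L'$.

**Proposition 1.** Let $H$ be hard. From $Q,Q'$ one can build a TSUIC problem with interaction digraph $H$ and at most $k+7$ cross arcs, and a number $\beta_0$, with the following properties.

(i) $D_3$ depends only on $Q$, and $D_1,D_2$ depend only on $Q'$. The skeleton and $\beta_0$ do not depend on the side-information sets inside the gadgets.

(ii) If the pair is compatible, then $\beta(D,G_o)\le\beta_0$.

(iii) If the pair is $\varepsilon$-incompatible, then $\beta(D,G_o)\ge\beta_0+\varepsilon/5$.

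If $H\in\{H_a,H_b,H_c\}$, exactly $k+2$ cross arcs meet $V_3$.

*Proof.* Put $Q$ in $P_3$ and $Q'$ in $P_1$. Take the first of $H_a,H_b,H_c$ that $H$ contains, exchanging the senders if needed, and add the following for $l\in[k]$.

- For $H_a$, add the receivers $(x'\mid x)$, $(y'\mid y)$, $(z_l\mid z_l')$.
- For $H_b$, add $\hat x,\hat y\in P_2$ and the receivers $(\hat x\mid x)$, $(\hat y\mid y)$, $(x'\mid\hat x)$, $(y'\mid\hat y)$, $(z_l\mid z_l')$.
- For $H_c$, add $\hat x,\hat y\in P_2$ and the receivers $(\hat x\mid x')$, $(\hat y\mid y')$, $(x'\mid\hat x)$, $(y'\mid\hat y)$. Also add $x'',y'',z_l''\in P_3$ and the receivers $(x''\mid x,x')$, $(y''\mid y,y')$, $(z_l''\mid x'',y'')$, $(z_l\mid z_l'',z_l')$.

Whenever a receiver knows a message $v$ of another part, replace $v$ in its side-information by a new message $\bar v$. This message lies in the part of $v$ and has the single receiver $(\bar v\mid v)$. Each such use now gives one cross arc of $D=D(P)$, and every realization still satisfies the original dependencies. The three cases have $k+2$, $k+4$ and $k+6$ cross arcs, of which $k+2$ meet $V_3$.

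For each remaining arc $i\to j$ of $H$, add new messages $v\in P_j$ and $w\in P_i$ with receivers $(v\mid\emptyset)$ and $(w\mid v)$. They are constant in every realization. There are at most four, three and one such arcs, respectively, since in the last case no 2-cycle passes through vertex 3. We may likewise add isolated vertices to any part.

Put $\beta_0=M-2\rho-2$ for $H_a,H_b$, and $\beta_0=M-2\rho-4$ for $H_c$. Then (i) holds.

For (ii), use the compatible solutions, set $\bar v=v$, and set the constant messages to zero. The generators other than $x',y'$ are free. For $H_a,H_b$, set $x'=\hat x=x$ and $y'=\hat y=y$. For $H_c$, let $x'',y''$ also be free, and set

$$x'=\hat x=x''-x,\qquad y'=\hat y=y''-y,\qquad z_l''=z_l+z_l'.$$

By compatibility and linearity, $z_l''$ is a function of $x'',y''$. No free message lies in $P_2$, and the messages of $P_2$ depend only on free messages in $P_3$. So the solution is local, and Lemma 1 applies.

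For (iii), take an admissible realization. All its variables are functions of $(L,L')$. For $H_a,H_b$ we have $\theta=0$, so $h(L,L')\le2\rho+2-\varepsilon$, and Lemma 2 applies.

For $H_c$, write $h(L,L')=2\rho+4-\sigma$ and $Z=(x'',y'')$. Since $h(L)\le\rho+2$ and $h(L'\mid x',y')\le\rho$, we have $h(x',y'\mid L)\ge2-\sigma$. By admissibility, $x',y'$ are functions of $(L,Z)$. Hence $h(Z\mid L)\ge2-\sigma$, and so $h(x''\mid x)\ge1-\sigma$. As $x''$ is a function of $x,x'$,

$$h(x'\mid x,x'')=h(x'\mid x)-h(x''\mid x)\le\sigma .$$

The same bound holds for $y'$, and $h(z_l\mid z_l',Z)=0$.

Conditioned on any value of $Z$, the variables $L,L'$ are still realizations of the gadgets. Averaged over $Z$, their value of $\theta$ is at most $2\sigma$ and their joint entropy is at least $2\rho+2-\sigma$. Averaging the inequality $\delta\ge\varepsilon$ gives $5\sigma\ge\varepsilon$. Lemma 2 completes the proof. ∎

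## V. Two Families of Gadgets

Each gadget below has $O(n)$ receivers. Its parameter affects only their side-information sets.

### A. Gadgets with four outputs

The first family passes two long sequences of small variables through a few large ones. Let $m=2n+1$. For $S\subseteq[n]^2$, put $S_i=\{j:(i,j)\in S\}\cup\{n+i\}\subseteq[m]$. To *link* $f$ and $g$ through $z$ means to add the receivers $(g\mid f,z)$ and $(f\mid g,z)$.

Both gadgets have $\rho=0$ and contain the lines $\{x,y,z_l\}$ for $l=1,2,3$. The fourth output $z_4$ has the receiver $(z_4\mid x)$ and is also called $c_0$ and $r_0$. Two chains start from it:

$$c_0,\tilde c_0,c_1,\tilde c_1,\dots,c_m,\tilde c_m\qquad\text{and}\qquad r_0,\tilde r_0,r_1,\dots,\tilde r_{n-1},r_n .$$

Each chain message without a tilde has a receiver that knows only $x$, and each one with a tilde has a receiver that knows only $y$. We link $c_j,\tilde c_j$ and $r_i,\tilde r_i$ through $z_1$. We link $\tilde c_{j-1},c_j$ through $z_2$, and $\tilde r_{i-1},r_i$ through $z_3$. Write $c_J=(c_j)_{j\in J}$.

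- The gadget $Q_T$ also has the receivers $(c_0\mid r_i,c_{[m]\setminus T_i})$ for $i\in[n]$, and $(x\mid c_0,c_{[m]\setminus\{j\}})$ for $j\in[m]$.
- The gadget $Q'_S$ also has the receivers $(r_i'\mid c'_{S_i})$ for $i\in[n]$, and $(x'\mid c'_{[m]})$. It has one more message $\mu'$, and the receivers $(\mu'\mid x',y')$, $(\tilde c_m'\mid\mu')$ and $(c_j'\mid\mu')$ for $j\in[m-1]$.

**Proposition 2.** If $T\subseteq S$, then $Q_T,Q'_S$ are compatible over every prime field. Otherwise they are $\Omega(n^{-3})$-incompatible.

*Proof.* Let $T\subseteq S$ and take $x,y\in\mathbb F^m$. Let $\gamma_0=\tau_0$ be the all-one row vector, $\gamma_j$ the $j$-th unit row vector, and $\tau_i$ the indicator of $T_i$. Both $\gamma_0,\dots,\gamma_{m-1}$ and $\gamma_1,\dots,\gamma_m$ are linearly independent. So are $\tau_0,\dots,\tau_n$, by their last $n+1$ coordinates. Hence there are invertible matrices with $\gamma_{j-1}U_2=\gamma_j$ and $\tau_{i-1}U_3=\tau_i$. In both gadgets set

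$$z_1=x+y,\qquad z_2=U_2x+y,\qquad z_3=U_3x+y,$$

$$c_j=\gamma_jx,\qquad\tilde c_j=\gamma_jy,\qquad r_i=\tau_ix,\qquad\tilde r_i=\tau_iy,$$

padding scalars with zeros. Let $\mu'$ consist of the first $m-1$ coordinates of $x'$ and the last coordinate of $y'$. Every receiver is satisfied. The case $T=S$ also shows that each gadget meets Definition 4. For incompatibility, see Appendix A. ∎

### B. Gadgets with one output

In the second family, the gadgets constrain the characteristic of the addition $z=x+y$. Let $n\ge6$ be even. The sums $\sum_{j\in J}(-2)^j$ over $J\subseteq\{0,\dots,n-1\}$ are $2^n$ consecutive integers. So every prime $\pi\le2^{n-2}$ is such a sum, for a set $J(\pi)$.

Let $a=(a_1,\dots,a_n)$ be a list of such primes. The generators are $x,y,u_0,\dots,u_{n-1}$, so $\rho=n$. The output is $z$. For $0\le j<n$ we add messages $p_j,q_j$, and we take the lines

$$\{x,y,z\},\qquad\{u_j,x,p_j\},\qquad\{p_j,y,q_j\},\qquad\{u_j,z,q_j\}.$$

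The intended values are $z=x+y$, $p_j=u_j+x$ and $q_j=u_j+z$.

Each message $f$ of Table II has the receivers $(f\mid A_f)$ and $(f\mid B_f)$. Whenever $A_f$ or $B_f$ has two elements, it forms a line with $f$. We also add $(u_0\mid s,u_1,\dots,u_{n-1})$.

**Table II.** Further messages, for $1\le j<n$ and $i\in[n]$.

| $f$ | Intended value | $A_f$ | $B_f$ |
|---|---|---|---|
| $d_j$ | $u_{j-1}-u_j$ | $u_{j-1},u_j$ | $p_{j-1},p_j$ |
| $e_j$ | $d_j+x$ | $p_{j-1},u_j$ | $d_j,x$ |
| $g_j$ | $u_{j-1}-2u_j$ | $d_j,u_j$ | $e_j,p_j$ |
| $s$ | $\sum_{l=0}^{n-1}(-2)^lu_l$ | $g_1,g_3,\dots,g_{n-1}$ | $u_0,g_2,g_4,\dots,g_{n-2},u_{n-1}$ |
| $r_i$ | $s+a_ix$ | $p_l$ for $l\in J(a_i)$, $u_l$ for $l\notin J(a_i)$ | $s,x$ |

The intended values satisfy all these receivers over every field.

- The gadget $Q_a$ also has messages $w_1,\dots,w_n$, and the receivers $(w_i\mid s)$, $(w_i\mid r_i)$ and $(s\mid w_1,\dots,w_n)$.
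- The gadget $Q'_b$ is built from a list $b$ in place of $a$. It has no $w_i$, and has the receivers $(x'\mid s',r_i')$ for $i\in[n]$.

**Proposition 3.** If some $a_i$ does not occur in $b$, then $Q_a,Q'_b$ are compatible. Otherwise they are $1/(92n^3)$-incompatible.

*Proof.* In characteristic $a_i$ we have $r_i=s$. So $Q_a$ is solved by setting $w_i=s$ and the other $w_l$ to zero. In any characteristic not listed in $b$, the identity $r_l'-s'=b_lx'$ solves $Q'_b$. This verifies Definition 4 and proves compatibility. For incompatibility, see Appendix B. ∎

## VI. The Cost of Estimating the Optimal Broadcast Rate

We use two standard facts about two-party communication. Deciding equality of two elements of a $K$-element set requires $\log K$ bits deterministically [16]. Deciding whether two subsets of a $K$-element set are disjoint requires $\Omega(K)$ bits, even with public coins and error probability $1/3$ [17].

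For either family, take $n=\Theta(N)$ with a small enough constant, apply Proposition 1, and pad to $N$ vertices. The gap $\varepsilon/5$ then exceeds $2N^{-3}$, so any protocol distinguishes the compatible pairs from the incompatible ones. One party simulates player 3, and the other simulates players 1 and 2.

*Proof of Theorem 1.* If $H$ is not hard, then $\beta(D,G_o)=\beta(D_1)+\beta(D_2)+\beta(D_3)$ by [1, Theorems 4 and 5]. Each player announces its term within $N^{-3}/3$.

If $H$ is hard, use Proposition 2, where $k=4$. A protocol decides whether $T$ is disjoint from $[n]^2\setminus S$, so it costs $\Omega(n^2)$. ∎

*Proof of Theorem 2.* Use Proposition 3, where $k=1$. By Chebyshev's bound there are $\Omega(2^n/n)$ primes up to $2^{n-2}$. Hence there are $2^{n^2-O(n\log n)}$ strictly increasing lists. On these lists a protocol decides whether $a=b$, which gives the deterministic bound.

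For the randomized bound, fix distinct primes $\pi_0,\dots,\pi_{n-1}\le2^{n-2}$. Given $X,Y\subseteq[n-1]$, let $a$ list the $\pi_i$ with $i\in X$, and let $b$ list those with $i\in[n-1]\setminus Y$. Pad both lists with $\pi_0$. The pair is compatible if $X\cap Y\ne\emptyset$ and incompatible otherwise. ∎

*Proof of Theorem 3.* Restricting $D(P)$ to a union of parts amounts to deleting the other parts from $P$. If $P_3$ remains, code it separately, using a linear solution of $Q$ with $x''=x$, $y''=y$ and $z_l''=z_l$. This has $\rho+2$ free messages.

Code the rest with a linear solution of $Q'$. If both $P_1$ and $P_2$ remain, there are $\rho+2$ free messages. If only $P_1$ remains, then $x',y'$ are forced to be constant, and setting them to zero leaves $\rho$. If only $P_2$ remains, there are none.

In each case the free messages determine every realization. So the single-sender bounds of Lemmas 1 and 2 coincide, at a value that does not depend on the gadgets' parameters. ∎

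*Proof of Corollary 1.* For each $S\subseteq[n]^2$, consider the instance built from $(Q_S,Q'_S)$. Record a minimizing $\xi$, and the cell containing $\psi_3(D_3,\xi)$ in a grid of side $N^{-C-4}$.

Suppose that distinct sets $S,T$ have the same record, say with $T\not\subseteq S$. Replacing $Q_S$ by $Q_T$ changes $F_\xi$ by at most $N^{-4}$. The instance built from $(Q_T,Q'_S)$ then has rate at most $\beta_0+3N^{-4}$, which contradicts the gap. So the $2^{n^2}$ records are distinct, and $|\Xi|\,N^{O(d)}\ge2^{n^2}$. ∎

## VII. Discussions

- *One-way cuts.* For $H_c$, no arc enters $V_3$, so the arcs leaving it do not affect the single-sender rate [5]. An example in [1] shows that such an arc can help two senders. Theorems 2 and 3 show that evaluating three such arcs can require $\Omega(N^2)$ bits of deterministic communication.
- *One sender, and linear codes.* For $H_a$, the proof does not use admissibility, so the lower bounds also hold for $\beta(D)$. Theorem 1(ii) also holds for the optimal vector linear rate over any fixed prime field, since the codes of Proposition 2 are of that kind. Thus the bounded tables of [7] have no counterpart for these rates at accuracy $N^{-3}$.
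- *Coarse estimates.* A code for $K$ disjoint copies of a problem is also a code for one copy with messages $K$ times as long. So the copies have exactly $K$ times the rate. Taking $K=\Theta(n^3)$ shows that additive error $1$ still costs $\Omega(\sqrt N)$ bits for every hard $H$, although the number of cross arcs is then unbounded.

## VIII. Concluding Remarks and Open Problems

In each of the 19 cases that [1] left open, partially-participated interactions admit no general short formula of the kind in Corollary 1. This is a worst-case statement, and it does not exclude formulas for restricted sub-digraphs or special skeletons. The following questions remain.

- **Constant accuracy.** With boundedly many cross arcs, is the cost of estimating the rate within a fixed small constant polylogarithmic in $N$?
- **Randomness with three arcs.** For the skeletons of Theorem 2, the randomized cost lies between $\Omega(N)$ and $O(N^2)$. What is its order?

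## Appendix A. Incompatibility in Proposition 2

Both appendices use the Shannon inequality

$$h(W\mid Z)\le h(W\mid Z,A)+h(W\mid Z,B)+I(A;B\mid Z).\tag{2}$$

In both families, $\{x,y,z_1\}$ and $\{x',y',z_1'\}$ are lines. Hence

$$h(x\mid x',y)\le h(y'\mid y)+h(z_1\mid z_1')\le\delta,\tag{3}$$

and similarly $h(y\mid y',x)\le\delta$. All implied constants below are absolute.

*Step 1: The inputs agree.* By (1) and (3), $h(x')\ge h(x\mid y)-h(x\mid x',y)\ge1-2\delta$. Therefore

$$h(x\mid x')=h(x)+h(x'\mid x)-h(x')\le3\delta .$$

Likewise $h(y\mid y')\le3\delta$, so $h(x',y')\ge2-7\delta$. Any two members of a line $\{x',y',z_l'\}$ thus have mutual information at most $7\delta$.

*Step 2: The chains agree.* Let $g$ follow $f$ in a chain, linked through $z_l$. Let $v\in\{x,y\}$ be the input that determines $g$. The pair $g',z_l'$ determines $f'$, and the pair $f,z_l$ determines $g$. Also $g'$ is a function of $v'$. So (2) gives

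$$h(g\mid g')\le h(g\mid g',v')+h(g\mid g',z_l')+I(v';z_l'\mid g')\le3\delta+\big(h(f\mid f')+\delta\big)+7\delta .$$

Both chains start at an output, where $h(z_4\mid z_4')\le\delta$. Hence $h(f\mid f')=O(n\delta)$ for every chain message $f$.

*Step 3: Each $c_j'$ has entropy about $1/m$.* Suppose that a function of $x'$ and a function of $y'$ determine each other given $z_l'$, where $l\le3$. Their entropies given $z_l'$ are equal, so by Step 1 their entropies differ by at most $7\delta$. Applying this to tuples gives

$$h(\tilde c_m')=h(c_m')+O(\delta),\qquad h(c'_{J+1})=h(c'_J)+O(\delta)\quad\text{for }J\subseteq[m-1].\tag{4}$$

Since $\mu'$ determines $c'_{[m-1]}$ and $\tilde c_m'$, and $I(x';y')\le7\delta$, we have

$$h(c'_{[m-1]})+h(c_m')\le1+O(\delta).$$

On the other hand, $h(c'_{[m]})=h(x')\ge1-2\delta$. So $I(c_m';c'_{[m-1]})=O(\delta)$. Shifting at most $m$ times by (4) gives $I(c_l';c'_{[l-1]})=O(n\delta)$ for every $l\in[m]$. Thus

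$$1-2\delta\le\sum_{l=1}^mh(c_l')\le1+O(n^2\delta).$$

The terms of this sum differ from one another by $O(n\delta)$, again by (4). Hence, for every $j\in[m]$,

$$h(c'_{[m]\setminus\{j\}})\le1-1/m+O(n^2\delta).\tag{5}$$

*Step 4: The conflict.* Take $(i,j)\in T\setminus S$ and put $J=[m]\setminus\{j\}$. Since $S_i\subseteq J$, the tuple $c'_J$ determines $r_i'$. Since $[m]\setminus T_i\subseteq J$, the pair $(r_i,c_J)$ determines $c_0$, and then $x$. By Step 2,

$$h(x\mid c'_J)\le h(r_i\mid r_i')+\sum_{l\in J}h(c_l\mid c_l')=O(n^2\delta).$$

Together with (5), this gives $1-\delta\le h(x)\le1-1/m+O(n^2\delta)$. So $\delta=\Omega(n^{-3})$. ∎

## Appendix B. Incompatibility in Proposition 3

Suppose that every $a_i$ occurs in $b$. From now on, $r_i'$ denotes a message of $Q'_b$ built from the prime $a_i$. Every $f$ of Table II then has a partner $f'$, which is a function of $A_f'$ and also of $B_f'$. We construct a variable $O$ that is almost independent of $L$, and given which each $f$ almost determines $f'$.

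*Step 1: Near-independence.* The messages $x,y,u_j,u_j'$ for $0\le j<n$ form a basis. It remains a basis if $y$ is replaced by $z$, or if any $u_j'$ is replaced by $q_j'$. By (1), disjoint subsets of a basis satisfy $I(B_1;B_2\mid B_3)\le\delta$. Also

$$h(z'\mid z)=h(z')+h(z\mid z')-h(z)\le2\delta.\tag{6}$$

For each $f$ of Table II, the set $A_f\cup B_f$ determines $|A_f|+|B_f|-1$ generators:

- for $d_j,e_j,g_j$, these are $u_{j-1},u_j,x$;
- for $s$, these are all the $u_j$, since $g_j,u_j$ determine $d_j$ and then $u_{j-1}$;
- for $r_i$, these are $x$ and all the $u_j$.

Moreover, $f$ and all generators but one determine the last. The omitted generator is $u_{j-1}$ for $d_j,e_j,g_j$, and $u_0$ for $s,r_i$. So (1) gives $h(f)\ge1-\delta$, and

$$I(A_f;B_f\mid f)=h(A_f)+h(B_f)-h(A_f,B_f)-h(f)\le2\delta.\tag{7}$$

The same argument gives $h(s,x,y)\ge3-\delta$.

*Step 2: The copies.* Put $C_j=(u_j,p_j,u_j',p_j')$. Given $(L,L')$, draw $O_0,\dots,O_{n-1}$ independently, with $O_j$ following the conditional law of $(q_j,q_j')$ given $C_j$. Then $(C_j,O_j)$ has the same law as $(C_j,q_j,q_j')$. Put $O=(O_0,\dots,O_{n-1})$. We claim that

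$$I(O;L)\le4n\delta.\tag{8}$$

Let $E_j$ consist of $y$, the $u_l$ with $l\ne j$, and the $u_l'$ with $l<j$. The tuple $Z_j=(u_j,p_j,E_j,x')$ determines $L$ and $C_0,\dots,C_{j-1}$. So $O_0,\dots,O_{j-1}$ are jointly independent of $O_j$ given $Z_j$, and

$$I(O_j;L\mid O_0,\dots,O_{j-1})\le I(O_j;Z_j)\le I(O_j;u_j,p_j)+I(O_j;E_j\mid u_j,p_j)+h(x'\mid x).$$

The first term equals $I(q_j,q_j';u_j,p_j)$, which is at most $4-h(x,y,u_j,q_j')\le\delta$. Since $O_j$ is independent of $E_j$ given $C_j$, the second term is at most

$$I(C_j;E_j\mid u_j,p_j)=I(u_j',x';E_j\mid u_j,x)\le I(u_j';E_j\mid u_j,x)+h(x'\mid x)\le2\delta .$$

The third term is at most $\delta$. Summing over $j$ proves (8).

*Step 3: The gadgets agree given $O$.* Put $\eta(f)=h(f'\mid f,O)$. Clearly $\eta(x)\le\delta$. By the law of $(C_j,O_j)$, the lines through $q_j$ and $q_j'$, and (6),

$$\eta(u_j)\le h(u_j'\mid u_j,q_j,q_j')\le h(z'\mid z)\le2\delta,$$

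$$\eta(p_j)\le h(p_j'\mid p_j,q_j,q_j')\le h(y'\mid y)\le\delta .$$

Put $\kappa=5n\delta$. For $f$ in Table II, (7) and (8) give

$$I(A_f;B_f\mid f,O)\le I(A_f;B_f\mid f)+I(O;L)\le\kappa .$$

Applying (2) with $W=f'$ and $Z=(f,O)$, we obtain

$$\eta(f)\le\kappa+\sum_{v\in A_f}\eta(v)+\sum_{v\in B_f}\eta(v).$$

The initial values are at most $2\delta\le\kappa/5$. Going down Table II therefore gives

$$\eta(d_j)\le2\kappa,\quad\eta(e_j)\le4\kappa,\quad\eta(g_j)\le8\kappa,\quad\eta(s)\le8n\kappa,\quad\eta(r_i)\le9n\kappa .$$

*Step 4: The conflict.* In $Q'_b$, the pair $s',r_i'$ determines $x'$. With (3), this gives $h(x\mid s,r_i,y,O)\le17n\kappa+\delta$. Removing $O$ from the conditioning costs at most $I(O;L)$, so $h(x\mid s,r_i,y)\le18n\kappa$. Hence

$$h(s,r_i)\ge h(s,x,y)-1-18n\kappa\ge2-91n^2\delta,$$

and so $I(s;r_i)\le91n^2\delta$.

In $Q_a$, the message $w_i$ is a function of $s$ and also of $r_i$, so $h(w_i)\le I(s;r_i)$. The $w_i$ together determine $s$. Therefore

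$$1-\delta\le h(s)\le\sum_{i=1}^nh(w_i)\le91n^3\delta,$$

and $\delta\ge1/(92n^3)$. ∎
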